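# Optimality of max-convolution processes with ball indicator kernels at high levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stationary random fields on $\mathbb R^d$, $d\ge2$, with continuous margins, whose value at a site is an arbitrary function of Poisson and Gaussian noise in a window of diameter at most $r$ attached to that site. We show that there is a level $u_d<1$, depending only on the dimension, such that for every $u\ge u_d$ the set where the field exceeds its $u$-quantile has mean perimeter per unit volume at least $-(2d/r)\,u\ln u$. Equality holds only when this set is distributed as for the max-convolution process whose kernel is a ball of diameter $r$. The inequality is exact at each such level and needs no assumption on the tails. We deduce a sharp lower bound for small exceedance probabilities of the maximum over a ball. We also determine, up to a constant factor, the extra perimeter that is unavoidable when one sufficiently high and one sufficiently low level are considered together. The level $u_d$ is not made explicit, and a Gaussian example shows that the inequality fails at the median in dimension five.

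## 1 Introduction

A model for spatial hazards must let nearby sites experience the same extreme event while keeping distant sites independent. A common way to enforce independence is to apply a compactly supported kernel to independently scattered noise. Examples include Gaussian process convolutions (Higdon, 2002), moving maxima (Schlather, 2002) and Cauchy convolutions (Krupskii and Huser, 2022). The support of the kernel then also limits the dependence at short distances. It is natural to ask how strong this dependence can be, and which construction makes it strongest.

To make the question precise, let $U(s)$, $s\in\mathbb R^d$, be a stationary field with uniform margins, and let $C_h$ be the copula of $(U(0),U(h))$. Write $\Xi_u=\{s:U(s)>u\}$ for the excursion set, and $\sigma(u)\in[0,\infty]$ for its mean perimeter per unit volume, in the sense of functions of bounded variation. By Galerne (2011),
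$$
\sigma(u)=\frac1{\kappa_{d-1}}\int_{S^{d-1}}\lim_{t\downarrow0}\frac{u-C_{t\theta}(u,u)}{t}\,\mathrm d\theta, \tag{1}
$$
where $\kappa_d$ is the volume of the unit ball in $\mathbb R^d$. A small perimeter thus means that dependence at level $u$ decays slowly near the origin. The perimeter is also used to measure the spatial extent of extreme events (Campbell et al., 2026).

The problem of minimizing $\sigma(u)$ is understood within particular families. For isotropic Gaussian fields, it amounts to minimizing the curvature of a compactly supported correlation function, which was done by Ehm et al. (2004). For moving maxima, the excursion sets are Boolean models, that is, Poisson unions of independent grains, and the classical isoperimetric and isodiametric inequalities apply to each grain. The closest result we know for an unrestricted class concerns sequences. Extending Katz (1971), Gandolfi et al. (1989) proved that in a stationary one-dependent binary sequence with mean $p\ge1/2$, two consecutive ones have probability at most $p^{3/2}$. The indicator that a moving maximum stays below a threshold attains this bound.

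Krupskii and Huser (2023) studied max-convolution processes with random indicator kernels, in particular discs with a random radius. In that family the largest radius sets the range, and variation in the radius makes the field rougher. Their formula for the copula shows that a constant, maximal radius gives the largest value of $C_h(u,u)$. They also proposed combining max- and min-convolutions to obtain dependence in both tails.

Here we prove that, at high levels and for $d\ge2$, the constant ball kernel is optimal among all functions of Poisson and Gaussian noise in a window of diameter at most $r$. Every such field satisfies
$$
\sigma(u)\ \ge\ I_r(u):=-\frac{2d}{r}\,u\ln u,\qquad u_d\le u<1, \tag{2}
$$
where $u_d$ depends only on $d$, and equality characterizes the excursion sets of the ball kernel. As consequences, we bound small exceedance probabilities of spatial maxima, and we show that no such field is optimal at a very high and a very low level together.

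The difficulty is that a general field need not consist of independent grains. Its exceedances may attract or repel each other, and it may save perimeter by filling the corners where two of them meet. These effects can be of order $(1-u)^2$, so an asymptotic argument cannot give (2). We introduce a defect that vanishes for the ball kernel. We then show that the defect costs a proportional amount of perimeter, while all interactions together save at most a multiple of $1-u$ times the defect. Passing from an approximate structure to an exact bound in this way is in the spirit of the stability method of Simonovits (1968). We also use the spectral measure of a noise (Tsirelson, 2004), a variance bound of the kind found in Turán's problem for positive definite functions (see Ehm et al., 2004), and a rounding lemma related to the theorem of Friedgut et al. (2002).

Section 2 defines the class of fields and states the main result, and Section 3 proves it. Section 4 treats spatial maxima, the two tails and the bulk of the distribution. The rounding lemma is proved in the Appendix.

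## 2 Kernel random fields

### 2.1 Model definition

The noise consists of a Poisson process on $\mathbb R^d\times E$ with intensity $\mathrm dx\,\nu(\mathrm de)$ and, independently, at most countably many independent Gaussian white noises on $\mathbb R^d$. Here $\nu$ is any $\sigma$-finite measure on a standard Borel space $E$. Let $\mathcal F_L$ be the completed $\sigma$-field generated by the noise in $L\subset\mathbb R^d$. Disjoint sets give independent $\sigma$-fields.

A *kernel field of range $r$* is constructed as follows. Choose a Borel set $W$ of diameter at most $r$ and any $\mathcal F_W$-measurable random variable $Z(0)$. Define $Z(s)$ by applying the same function to the noise seen from $s$, so that $Z(s)$ depends on the noise in $W_s=W+s$. No linearity, monotonicity or isotropy is assumed. When the marginal distribution $F$ is continuous, we put $U(s)=F\{Z(s)\}$. All fields are taken jointly measurable, which is possible by stochastic continuity.

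This class contains the Lévy convolutions and moving maxima whose kernels are supported in $W$, as well as pointwise functions of several such fields. It also contains max-convolutions over random sets $\mathcal A(s)\subset W_s$, provided that $\mathcal A(s)$ is itself generated from the noise in $W_s$.

Let $B_t$ denote the ball of radius $t$ centred at the origin. The *ball process* is
$$
Z^*(s)=|B_{r/2}|^{-1}\max\{\xi_i:\ \|x_i-s\|\le r/2\},
$$
where $(x_i,\xi_i)$ are the points of a Poisson process on $\mathbb R^d\times(0,\infty)$ with intensity $\mathrm dx\,\xi^{-2}\mathrm d\xi$. Write $U^*$ for its uniform version. Its excursion set at level $u$ is a Boolean model of balls with intensity $-\ln u/|B_{r/2}|$, and so $\sigma(u)=I_r(u)$ for all $u$.

### 2.2 Main result

**Theorem 1.** *For each $d\ge2$ there is $u_d\in(1/2,1)$ such that the following holds for every kernel field of range $r$ with continuous margins.*

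*(i) For all $u\in[u_d,1)$, we have $\sigma(u)\ge I_r(u)$.*

*(ii) Equality holds at a given $u\in[u_d,1)$ if and only if $\mathbf 1\{U>u\}$ and $\mathbf 1\{U^*>u\}$ have the same finite-dimensional distributions.*

*(iii) If equality holds for all $u\in[u_1,1)$, where $u_1\ge u_d$, then $\max(U,u_1)$ and $\max(U^*,u_1)$ have the same finite-dimensional distributions.*

Replacing $U$ by $1-U$ gives the corresponding statement for the lower tail, where a min-convolution is optimal.

### 2.3 Simplified setting

We work with a $\{0,1\}$-valued kernel field $X$, such as $X_s=\mathbf 1\{U(s)>u\}$. Put $q=\Pr(X_s=1)>0$ and $p=1-q$, and let $\sigma$ be the mean perimeter of $\{X=1\}$ per unit volume. We write $x\lesssim y$, or $x=O(y)$, for bounds whose constants depend only on $d$. Throughout, $q\le q_0$, where $q_0$ is sufficiently small in terms of $d$.

*The window.* By scaling we take $r=2$. By Jung's theorem, a translate of $W$ lies in $B_{\sqrt2}$. Replacing it by the closed convex hull of its union with $B_{1/2}$ keeps the diameter at most 2. We may therefore assume that $W$ is compact and convex, with $B_{1/2}\subset W\subset B_{3/2}$. The isodiametric inequality gives $V:=|W|\le\kappa_d$.

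*The torus.* In a flat torus, every set of sufficiently small volume has at least the perimeter of a Euclidean ball of the same volume (Morgan and Johnson, 2000, Theorem 4.4). By scaling, we can fix an integer $\Lambda\ge20$ such that this holds on $T=\mathbb R^d/\Lambda\mathbb Z^d$ for all volumes up to $(d+1)\kappa_d$. Since the convex function $y^{-1/d}$ lies above its tangent at $\kappa_d$, every measurable $G\subset T$ satisfies
$$
\operatorname{Per}(G)\ge g(|G|),\qquad g(y)=\{(d+1)y-y^2/\kappa_d\}_+ . \tag{3}
$$
From now on the noise is placed on $T$, and $X_s$ is the same function of the noise in $W_s$ as before. This changes neither $q$ nor $\sigma$. Unmarked integrals are over $T$, and $Y=\int X_s\,\mathrm ds$.

*The grid.* Partition $T$ into *top cubes* of side $\ell_1\le1/4$. We choose $\ell_1$, depending only on $d$, so small that two conditions hold. First, $B_{1/2}$ contains two top cubes. Second, if a nonempty set $L$ lies in some cube of side $\ell_1$, then the sites $s$ for which $W_s$ meets $L$ without containing it have total volume at most $V/8$. The sites with $L\subset W_s$ then have volume at least $7V/8$.

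*Spectral measures.* For a square-integrable function $M$ of the noise, put $M_L=\mathrm E(M\mid\mathcal F_L)-\mathrm EM$. There is a finite measure $\mu_M$ on the nonempty finite sets $S\subset T$ such that
$$
\mathrm EM_L^2=\mu_M(S\subset L)\quad\text{for all Borel }L\subset T. \tag{4}
$$
Indeed, expand $M$ in multiple Wiener–Itô integrals with kernels $f_n$ (Itô, 1956), and push the measures with densities $n!f_n^2$, $n\ge1$, forward to the set of spatial arguments. Conditioning on $\mathcal F_L$ restricts each kernel to $L$, which gives (4). By orthogonality, if $L$ is partitioned into sets $L_i$, then $\mathrm E(M_L-\sum_iM_{L_i})^2$ is the $\mu_M$-measure of the sets $S\subset L$ that lie in no single $L_i$.

## 3 The isoperimetric inequality

### 3.1 Local indicators

Let $\mathcal N$ be the class of jointly measurable fields $(N_s)_{s\in T}$ with nonnegative integer values such that $N_s$ is $\mathcal F_{W_s}$-measurable and $\mathrm EN_s^2\le\gamma$ for every $s$. These fields need not be stationary. For $N\in\mathcal N$, put $M=V^{-1}\int N_s\,\mathrm ds$. The constant $\gamma=\gamma(d)>0$ is fixed so small that $\mathrm EN_s$, $\mathrm EM$ and $\operatorname{Var}M$ are at most $1/100$, and $4|T|\operatorname{Var}M\le V/16$. We also require $q_0\le\gamma$ and $|T|q_0\le V/16$. Define
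$$
D(N)=\int\operatorname{Var}N_s\,\mathrm ds-V\operatorname{Var}M,\qquad H(N)=\int\Pr(X_s\ne\mathbf 1\{N_s\ge1\})\,\mathrm ds .
$$
Expanding the square below, and using (4) and $\operatorname{Cov}(N_s,M_{W_s})=\operatorname{Cov}(N_s,M)$, we find that
$$
D(N)=\int\mathrm E(N_s-\mathrm EN_s-M_{W_s})^2\,\mathrm ds+\int\big(V-|\{s:S\subset W_s\}|\big)\,\mu_M(\mathrm dS). \tag{5}
$$
Every line meeting $B_{1/4}$ cuts $W$ in a chord of length at least $1/2$. Hence $|W\setminus W_h|\gtrsim\min(\|h\|,1)$, and the last integrand in (5) is $\gtrsim\operatorname{diam}S$. In particular, $D(N)\ge0$.

The *defect* of $X$ is
$$
\delta_0=\inf_{N\in\mathcal N}\{D(N)+H(N)\}.
$$
Taking $N=X$ shows that $\delta_0\le|T|q$. For the ball process, taking $N_s$ to be the number of balls covering $s$ makes both $D(N)$ and $H(N)$ zero.

We next define an indicator that the noise in $L$ is responsible for an exceedance:
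$$
z(L)=\mathbf 1\{\mathrm E(Y\mid\mathcal F_L)>V/2\}.
$$
It is $\mathcal F_L$-measurable and commutes with translations, because $Y$ is translation invariant. Averaging (4) over translates of $L$ gives $\mathrm EY_L^2\le|L|\operatorname{Var}(Y)/|T|$. Since $\operatorname{Var}Y\le|T|^2q$, Chebyshev's inequality yields
$$
\Pr\{z(L)=1\}\lesssim q|L|. \tag{6}
$$

Call a number $\Delta>0$ *admissible* if the following two conditions hold.

**(A1)** Suppose that $L$ and $L'$ are disjoint members of an algebra of subsets of a cube of side $\ell\le\ell_1$, and that this algebra is generated by at most $d+2$ convex sets. Then
$$\Pr[z(L\cup L')\ne\max\{z(L),z(L')\}]\le\Delta\ell^{d-1}.$$

**(A2)** For every $s$, we have $\Pr\{X_s\ne\max_cz(c\cap W_s)\}\le\Delta$, where $c$ runs over the top cubes.

**Proposition 1.** *There is $K_1=K_1(d)$ such that every $\Delta>K_1\delta_0$ is admissible.*

**Proof:** Fix $N\in\mathcal N$, and put $\delta=D(N)+H(N)$ and $\beta(L)=\mathbf 1\{M_L>1/2\}$. We first work with $\beta$, on average over translations, and then compare $\beta$ with $z$.

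Let $L$ be a nonempty set as in (A1). Let $\mathcal P$ be a partition of $T$ into $n\asymp\ell^{-d}$ disjoint translates $L_i$ of $L$ and one remaining set. The boundary of $L$ lies in the boundaries of boundedly many convex subsets of the cube. Its $\rho$-neighbourhood therefore has volume $\lesssim\rho\ell^{d-1}$ for $\rho\le\sqrt d\,\ell$. It follows that the shifts $t$ for which $\mathcal P+t$ splits a given set $S$ have volume $\lesssim\operatorname{diam}(S)/\ell$; this is trivial when $\operatorname{diam}S>\ell$. Put
$$
\tau(s,t)=\mathrm E\Big(N_s-\mathrm EN_s-\sum_{A\in\mathcal P+t}M_{A\cap W_s}\Big)^2 .
$$
Then
$$
\tau(s,t)\le2\,\mathrm E(N_s-\mathrm EN_s-M_{W_s})^2+2\mu_M(S\text{ is split by }\mathcal P+t), \tag{7}
$$
and (5) gives $\iint\tau(s,t)\,\mathrm ds\,\mathrm dt\lesssim\delta/\ell$.

The variables $M_{A\cap W_s}$ are independent, centred and bounded below by $-\mathrm EM$, and their variances sum to at most $\operatorname{Var}M$. Lemma 1 in the Appendix therefore applies to them. In its first conclusion, we keep only the terms with $L_i+t\subset W_s$ and integrate over $s$ and $t$. The $n$ resulting integrals are equal, so
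$$
\int\Pr(1/8<M_{L+t}<7/8)\,\mathrm dt\lesssim\delta\ell^{d-1}. \tag{8}
$$
Now put $X^t_s=\max_{A\in\mathcal P+t}\beta(A\cap W_s)$ and $R_t=\int|X_s-X_s^t|\,\mathrm ds$. The second conclusion of Lemma 1 gives $\int\mathrm ER_t\,\mathrm dt\lesssim\delta/\ell$. Also, $\mathrm ER_t\le|T|(q+4\operatorname{Var}M)\le V/8$.

Consider the conditional mean of $\int X^t_s\,\mathrm ds$ given $\mathcal F_{L_i+t}$. It is at least $7V/8$ if $\beta(L_i+t)=1$, and at most $V/8+4|T|\operatorname{Var}M\le V/4$ otherwise. Hence $z(L_i+t)\ne\beta(L_i+t)$ implies $\mathrm E(R_t\mid\mathcal F_{L_i+t})\ge V/4$. By Chebyshev's inequality and orthogonality,
$$
\sum_i\Pr\{z(L_i+t)\ne\beta(L_i+t)\}\lesssim\operatorname{Var}R_t\le|T|\,\mathrm ER_t .
$$
Integrating over $t$, we obtain
$$
\int\Pr\{z(L+t)\ne\beta(L+t)\}\,\mathrm dt\lesssim\delta\ell^{d-1}. \tag{9}
$$

Let $L,L'$ be as in (A1). The bound on boundary neighbourhoods and (5) also give
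$$
\int\mathrm E(M_{(L\cup L')+t}-M_{L+t}-M_{L'+t})^2\,\mathrm dt\lesssim\delta\ell^{d-1}.
$$
Suppose that this difference has modulus below $1/4$, and that neither $M_{L+t}$ nor $M_{L'+t}$ lies in $(1/8,7/8)$. Then $\beta$ of the union is the larger of the two values of $\beta$. By (8) and (9), the probability in (A1), averaged over translations, is $\lesssim\delta\ell^{d-1}$. That probability does not depend on the translation, so (A1) holds with a multiple of $\delta$ in place of $\Delta$.

For (A2), let $\mathcal P$ be the partition into top cubes. For fixed $s$, (7) gives $\int\tau(s+t,t)\,\mathrm dt\lesssim\delta$. Lemma 1 then gives (A2) for $\beta$, on average over joint translations of the site and the grid. We conclude by (9) and translation invariance, as before. $\Box$

### 3.2 Poisson approximation

Fix $\Delta$ with $K_1\delta_0<\Delta\le2K_1|T|q$, and put $\varepsilon=\ell_1\Delta/(2K_1|T|q)$. Thus $\varepsilon\le\ell_1$ and $q\varepsilon\asymp\Delta$.

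We form a tree whose root is $T$ and whose first generation consists of the top cubes. Each cube is divided into $2^d$ children, until the side lies in $[\varepsilon,2\varepsilon)$. Sums and products over $c$ run over the children of the node under consideration. For a node $Q$ of side $\ell$, with the convention $\ell=1$ at the root, put
$$
\alpha_Q=q\ell^d,\qquad e_Q=\Delta\ell^{d-1}.
$$
We have $e_Q\lesssim\alpha_Q$ at every node, and $\alpha_Q\lesssim e_Q$ at the leaves. The sum of the $\alpha_Q$ along a branch is $O(q)$. There are $O(\ell^{-d})$ nodes of side $\ell$, and $d\ge2$, so
$$
\sum_Q\alpha_Qe_Q\lesssim q\Delta. \tag{10}
$$
Our aim is to bound each error arising at $Q$ by $O(\alpha_Qe_Q)$.

For $A\subset T$ and $Q\ne T$, put $z_Q(A)=z(Q\cap A)$. At the root, put $z_T(W_s)=X_s$, and put $z_T(A)=\max_cz(c\cap A)$ if $A$ is not a translate of $W$. Define counts by $n_Q(A)=z_Q(A)$ at the leaves, and elsewhere by
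$$
\tilde n_Q(A)=\sum_cn_c(A),\qquad n_Q(A)=\begin{cases}\tilde n_Q(A),&\tilde n_Q(A)\ge2,\\ z_Q(A),&\tilde n_Q(A)\le1.\end{cases}
$$
We call these two steps *summation* and *replacement*. The count $n_Q(A)$ is $\mathcal F_{Q\cap A}$-measurable, and it equals $z_Q(A)$ whenever it is at most one. Finally, put
$$
N_s=n_T(W_s),\qquad \Omega_1=\{n_T(T)\le1\},\qquad P_0=\Pr\{n_T(T)=0\},
$$
$$
J_{st}=\Pr(\{X_s=X_t=1\}\cap\Omega_1).
$$

**Proposition 2.** *We have $N\in\mathcal N$ and $P_0=1-O(q)$. Uniformly in $s,t\in T$, including $s=t$,*
$$
\frac{J_{st}}{P_0}=\operatorname{Cov}(N_s,N_t)+O(q\Delta),\qquad \frac{J_{ss}}{P_0}=-\ln\Pr(N_s=0)+O(q\Delta).
$$

**Proof:** Let $\mathcal B$ be the algebra generated by $W_s$ and $W_t$. It has at most four atoms. By (6), (A1) and (A2), for $A\in\mathcal B$ we have $\Pr\{z_Q(A)=1\}\lesssim\alpha_Q$, and
$$
\Pr\{z_Q(A)\ne\max_cz_c(A)\}\lesssim e_Q,\qquad \Pr\{z_Q(A)\ne\max_{A'}z_Q(A')\}\lesssim e_Q, \tag{11}
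$$
where $A'$ runs over the atoms contained in $A$, and the first bound concerns nodes that are not leaves. Consequently, the event that replacement at $Q$ changes the count of $A$ has probability $\lesssim e_Q$. This event is $\mathcal F_A$-measurable.

A *state* is a vector $\boldsymbol n=(n(A))_{A\in\mathcal B}$ of nonnegative integers, and its weight is $\omega(\boldsymbol n)=2^{(\max_An(A)-1)_+}$. Replacement preserves the weight. A sum of $k$ nonzero states has weight at most $2^{k-1}$ times the product of their weights.

*Step 1: moments.* Let $x_Q=\mathrm E\{\omega(\boldsymbol n_Q);\boldsymbol n_Q\ne0\}$, and let $y_Q$ be the part of this expectation on which some entry is at least two. Then $x_Q\le y_Q+O(\alpha_Q)$, and $y_Q=0$ at the leaves. The states of the children are independent, so as long as all $x_c\le1$,
$$
y_Q\le\sum_cy_c+O\Big\{\Big(\sum_cx_c\Big)^2\Big\}.
$$
Below the root, $\sum_c\alpha_c^2=2^{-d}\alpha_Q^2$. For small $q_0$, induction therefore gives $y_Q\lesssim\alpha_Q^2$ and $x_Q\lesssim\alpha_Q$ at every node. The same bounds hold for $\tilde{\boldsymbol n}_Q$. In particular $\mathrm EN_s^2\lesssim q$, so $N\in\mathcal N$, and $P_0=1-O(q)$.

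*Step 2: additivity.* Call a state *additive* if it is an additive function of $A$. Call it *small* if all its entries are at most one and at most one atom has a nonzero entry. Call it *irregular* if it is neither. By (11), $\boldsymbol n_Q$ is small but not additive with probability $\lesssim e_Q$.

Let $i_Q=\mathrm E\{\omega(\boldsymbol n_Q);\boldsymbol n_Q\text{ irregular}\}$. At a leaf, irregularity requires two atoms with nonzero entries. These entries are independent, so $i_Q\lesssim\alpha_Q^2\lesssim\alpha_Qe_Q$. At any other node, irregularity arises in one of four ways.

1. Some child is irregular. This contributes at most $\{1+O(\alpha_Q)\}\sum_ci_c$.
2. No child is irregular, but $\tilde{\boldsymbol n}_Q$ is. Then one child is small and not additive, and another child is nonzero. By independence, this contributes $O(\alpha_Qe_Q)$.
3. The state $\tilde{\boldsymbol n}_Q$ is small. Then replacement changes the count of one atom, and $z_Q=1$ on a different atom. These events are independent, so the contribution is $O(\alpha_Qe_Q)$.
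4. The state $\tilde{\boldsymbol n}_Q$ is additive and not small, so that $\tilde n_Q(T)\ge2$. Replacement must change the count of some $A$. Then $\tilde n_Q(A)\le1$ and $\tilde n_Q(T\setminus A)\ge1$, and the weight is at most $2^{\tilde n_Q(T\setminus A)}$. Independence of $\mathcal F_A$ and $\mathcal F_{T\setminus A}$ gives a contribution $O(\alpha_Qe_Q)$.

Thus $i_Q\le\{1+O(\alpha_Q)\}\sum_ci_c+O(\alpha_Qe_Q)$, and (10) gives $i_T\lesssim q\Delta$.

*Step 3: the count of one atom.* Fix an atom $A$, and write
$$
G_Q(x)=\frac{\mathrm Ex^{n_Q(A)}}{\Pr\{n_Q(A)=0\}}=1+m_Qx+\cdots .
$$
Use the submultiplicative norm $\|\sum g_kx^k\|=\sum2^k|g_k|$, and put $r_Q=\|G_Q-e^{m_Qx}\|$. Step 1 gives $\|G_Q-1\|\lesssim\alpha_Q$. At a leaf, $r_Q\lesssim\alpha_Q^2\lesssim\alpha_Qe_Q$.

Summation multiplies the series $G_c$ and adds the coefficients $m_c$. Replacement changes the linear coefficient by $O(e_Q)$ and multiplies all higher coefficients by a common factor $1+O(e_Q)$. Hence $r_Q\le\{1+O(\alpha_Q)\}\sum_cr_c+O(\alpha_Qe_Q)$, and $r_T\lesssim q\Delta$. Write $m(A)=m_T=O(q)$. Dividing by the values at $x=1$, we get
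$$
\sum_{k\ge0}2^k\Big|\Pr\{n_T(A)=k\}-e^{-m(A)}\frac{m(A)^k}{k!}\Big|\lesssim q\Delta. \tag{12}
$$

*Step 4: conclusion.* Extend $m$ additively to $\mathcal B$. Let $\boldsymbol\pi$ be the additive state whose entries on the atoms are independent Poisson variables with means $m(A)$. For any of the fixed functions $f$ used below, all of at most quadratic growth, we claim that
$$
\mathrm Ef(\boldsymbol n_T)-\mathrm Ef(\boldsymbol\pi)=\begin{cases}O(q\Delta),&\text{if }f\text{ vanishes on small states},\\O(\Delta),&\text{in general}.\end{cases} \tag{13}
$$
To see this, compare $\boldsymbol n_T$ with the additive state having the same entries on the atoms. The irregular case contributes $O(q\Delta)$ by Step 2. Otherwise the two states differ only on an event of probability $O(\Delta)$, on which both are small. The entries on the atoms are independent, so (12) completes the proof of (13).

Outside the irregular event, $\Omega_1$ is the event that $\boldsymbol n_T$ is small, and on it $N_s=X_s$ and $N_t=X_t$. Put $m_{st}=m(W_s\cap W_t)$ and $\rho_{st}=J_{st}-m_{st}e^{-m(T)}$. The second case of (13) gives
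$$
\rho_{st}=O(\Delta),\qquad \mathrm EN_s=m_{ss}+O(\Delta),\qquad P_0=e^{-m(T)}+O(\Delta).
$$
Applying the first case to the contribution of the states that are not small gives
$$
\mathrm EN_sN_t=m_{st}+m_{ss}m_{tt}+\rho_{st}+O(q\Delta),\qquad \Pr(N_s\ge1)=1-e^{-m_{ss}}+\rho_{ss}+O(q\Delta).
$$
Since $m(T)$ and $\Delta$ are $O(q)$, both $J_{st}/P_0$ and $\operatorname{Cov}(N_s,N_t)$ equal $m_{st}+\rho_{st}+O(q\Delta)$. For $s=t$, so does $-\ln\Pr(N_s=0)$. $\Box$

### 3.3 Boundary estimate

We keep the notation of Section 3.2. Since $X_s=1$ implies $N_s\ge1$, we have
$$
H:=H(N)=\int\Pr(X_s=0,\ N_s\ge1)\,\mathrm ds .
$$

**Proposition 3.** *If $\sigma\le2dq$, then*
$$
\mathrm E\{g(Y);\Omega_1\}\le|T|\,\frac{\sigma P_0}{p}+O\{q(\Delta+H)\}.
$$

**Proof:** The idea is to weight the boundary at $s$ by a smoothed indicator that nothing happens outside $W_s$. This weight is independent of the boundary near $s$, and we show that it loses almost nothing on $\Omega_1$.

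*Step 1: a seminorm.* For a finite $\mathbb R^d$-valued measure $\zeta$ on $T$, define
$$
\|\zeta\|_*=\inf_{k\in BV(T)}\Big\{|\zeta-\nabla k|(T)+(d+1)\int|k|\Big\}.
$$
This seminorm is at most the total variation $|\zeta|(T)$. For smooth $\psi$ and $k\in BV(T)$, the product rule gives
$$
\|\psi\nabla k\|_*\le\int|k|\,\{|\nabla\psi|+(d+1)|\psi|\}. \tag{14}
$$
Given $k$, put $G_y=\{X-k>y\}$. By the coarea formula,
$$
|\nabla(X-k)|(T)+(d+1)\int|k|\ \ge\int_0^1\big[\operatorname{Per}(G_y)+(d+1)\,|G_y\,\triangle\,\{X=1\}|\big]\,\mathrm dy .
$$
The function $g$ has Lipschitz constant $d+1$, so (3) gives
$$
g(Y)\le\|\nabla X\|_*. \tag{15}
$$

*Step 2: smoothing.* Let $\chi$ be a smooth probability density supported in $B_\varepsilon$, with $\int|\nabla\chi|\lesssim1/\varepsilon$, and put $W^+=W+B_{2\varepsilon}$. For $Q\ne T$, define
$$
a_Q(s)=\int\chi(h)\,z(Q\cap W_{s-h})\,\mathrm dh,\qquad b_Q(s)=\int\chi(h)\,z(Q\setminus W^+_{s-h})\,\mathrm dh .
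$$
The variables $a_Q(s),\nabla a_Q(s)$ depend only on the noise in $Q\cap(W_s+B_\varepsilon)$. The variables $b_Q(s),\nabla b_Q(s)$ depend only on the noise in the rest of $Q$. The two pairs are therefore independent.

Let $Q$ have side $\ell$, and let $\|h\|\le\varepsilon$. By convexity, the sets $Q\cap W_{s-h}$ and $Q\setminus W^+_{s-h}$ differ from $Q\cap W_s$ and $Q\setminus W_s$, respectively, by a volume $O(\varepsilon\ell^{d-1})$. By (A1), (6) and $q\varepsilon\asymp\Delta$, the corresponding values of $z$ differ with probability $O(e_Q)$. They do not differ at all unless $Q$ is within distance $3\varepsilon$ of $\partial W_s$, which confines $s$ to a set of volume $O(\ell)$. Using $\int\nabla\chi=0$ for the gradients, we obtain, for every $s$,
$$
\mathrm E|a_Q(s)-z(Q\cap W_s)|+\mathrm E|b_Q(s)-z(Q\setminus W_s)|\lesssim e_Q, \tag{16}
$$
$$
\mathrm E\{a_Q(s)+b_Q(s)\}\lesssim\alpha_Q,\qquad \mathrm E\int(|\nabla a_Q|+|\nabla b_Q|)\lesssim\frac{\ell e_Q}{\varepsilon}\lesssim\alpha_Q. \tag{17}
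$$

For a node that is not a leaf, put $\hat a_Q=1-\prod_c(1-a_c)$ and $\hat b_Q=1-\prod_c(1-b_c)$. These fields also satisfy the bounds of order $\alpha_Q$ in (17). At the root, put $a_T=X$ and $b_T=\hat b_T$. From (16), (A1) and (A2), for every $s$,
$$
\mathrm E|a_Q(s)-\hat a_Q(s)|+\mathrm E|b_Q(s)-\hat b_Q(s)|\lesssim e_Q, \tag{18}
$$
and, for $Q\ne T$,
$$
\mathrm E\{a_Q(s)+b_Q(s);\,z(Q)=0\}\lesssim e_Q. \tag{19}
$$

*Step 3: the weight loses little.* We claim that
$$
\mathrm E(\|b_T\nabla X\|_*;\Omega_1)\lesssim q\Delta. \tag{20}
$$
For a child $c$ of $Q$, put $a^c=1-\prod_{c'\ne c}(1-a_{c'})$, where the product is over the siblings of $c$, and define $b^c$ in the same way. Starting from $\varphi_T=1$, define
$$
\varphi_c=\varphi_Q(1-a^c)(1-b^c),\qquad \psi_c=\varphi_Q(1-a^c)\,b^c .
$$
These smooth fields take values in $[0,1]$ and are independent of $\mathcal F_c$. Summing (17) along a branch gives $\mathrm E\int|\nabla\varphi_Q|\lesssim q$. Since $b^c$ and $\varphi_Q$ are independent, we also have $\mathrm E\int(\psi_c+|\nabla\psi_c|)\lesssim\alpha_Q$.

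The identities $\nabla\hat a_Q=\sum_c(1-a^c)\nabla a_c$ and $\hat b_Q=b^c+(1-b^c)b_c$ give
$$
\varphi_Qb_Q\nabla a_Q=\varphi_Q(b_Q-\hat b_Q)\nabla a_Q+\varphi_Q\hat b_Q\nabla(a_Q-\hat a_Q)+\sum_c\psi_c\nabla a_c+\sum_c\varphi_cb_c\nabla a_c. \tag{21}
$$
We show that each of the first three terms has expected seminorm $O(\alpha_Qe_Q)$ on $\Omega_1$.

The first term vanishes at the root. Elsewhere we use its total variation. The factors $b_Q(s)-\hat b_Q(s)$ and $\nabla a_Q(s)$ are independent, so (17) and (18) give the bound.

By (14), the seminorm of the second term is at most
$$
\int|a_Q-\hat a_Q|\,\{|\nabla\hat b_Q|+\hat b_Q|\nabla\varphi_Q|+(d+1)\hat b_Q\}.
$$
At each $s$, the factors involving $a$, $b$ and $\varphi$ are independent. Again (17) and (18) give the bound.

For the third term, fix $c$ and distinguish two cases. On $\{z(c)=0\}$, we use (14), (19) and the independence of $\psi_c$ from $\mathcal F_c$ to get
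$$
\mathrm E\{\|\psi_c\nabla a_c\|_*;z(c)=0\}\lesssim e_Q\,\mathrm E\int(\psi_c+|\nabla\psi_c|)\lesssim\alpha_Qe_Q .
$$
On $\Omega_1\cap\{z(c)=1\}$, every sibling $c'$ has $z(c')=0$, because a count of two or more would persist up to the root. The total variation is then at most $\sum_{c'\ne c}\int b_{c'}\mathbf 1\{z(c')=0\}|\nabla a_c|$. By (17), (19) and the independence of different cubes, this has mean $O(\alpha_Qe_Q)$.

The last term of (21) has the same form as the left side, so we iterate down the tree. At a leaf, independence and (17) give $\mathrm E\int b_Q|\nabla a_Q|\lesssim\alpha_Q^2\lesssim\alpha_Qe_Q$. Summing with (10) proves (20).

*Step 4: the mean weight.* On any open cube of diameter at most $\varepsilon$, the restrictions of $X$ and $b_T$ are independent. The mean of the measure $|\nabla X|$ is $\sigma$ times Lebesgue measure. Writing $\nabla X=(1-b_T)\nabla X+b_T\nabla X$ and using (15) and (20), we get
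$$
\mathrm E\{g(Y);\Omega_1\}\le\sigma\int\mathrm E\{1-b_T(s)\}\,\mathrm ds+O(q\Delta). \tag{22}
$$
Let $c$ run over the top cubes. By (16), (A1), (A2) and the independence of $X_s$ and $b_T(s)$,
$$
p\,\mathrm E\{1-b_T(s)\}=\Pr\{z(c)=0\text{ for all }c\}+O(\Delta)\le P_0+\sum_ch_c+O(\Delta), \tag{23}
$$
where $h_c=\Pr\{z(c)=0,\ n_c(T)\ge2\}$.

To bound $h_c$, take any $t$ with $c\subset W_t$. Independently of $\mathcal F_c$, with probability at least $1/2$, all other top cubes $c'$ have $z(c'\cap W_t)=0$. If this happens together with the event defining $h_c$, then $N_t\ge2$, and also $X_t=0$ unless the exceptional event in (A2) occurs. Hence $h_c/2\le\Delta+\Pr(X_t=0,N_t\ge1)$. Integrating over such $t$ gives $h_c\lesssim\Delta+H$. Since $\sigma\le2dq$, the result follows from (22) and (23). $\Box$

### 3.4 Proof of the main result

**Proposition 4.** *In the setting of Section 2.3, we have $\sigma-I_2(p)\ge K_2\delta_0$ for a constant $K_2=K_2(d)>0$.*

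**Proof:** We have $I_2(p)\le dq$ and $\delta_0\le|T|q$, so we may assume that $\sigma\le2dq$. Since $V\le\kappa_d$,
$$
\mathrm E\{g(Y);\Omega_1\}\ge d\int J_{ss}\,\mathrm ds+\Big(\int J_{ss}\,\mathrm ds-\frac1V\iint J_{st}\,\mathrm ds\,\mathrm dt\Big).
$$
Apply the second formula of Proposition 2 to the first term, and the first formula to the bracket. Because $\Pr(N_s=0)=p-\Pr(X_s=0,N_s\ge1)$, we have
$$
-\ln\Pr(N_s=0)\ge-\ln p+\Pr(X_s=0,N_s\ge1).
$$
It follows that
$$
P_0^{-1}\,\mathrm E\{g(Y);\Omega_1\}\ge-d|T|\ln p+dH+D(N)-O(q\Delta).
$$
Comparing this with Proposition 3, for small $q_0$ we obtain
$$
\frac{|T|}{p}\{\sigma-I_2(p)\}\ge D(N)+\{d-O(q)\}H-O(q\Delta)\ge\delta_0-O(q\Delta).
$$
Let $\Delta$ decrease to $K_1\delta_0$. For small $q_0$, the limit of the right side is at least $\delta_0/2$. $\Box$

**Proof of Theorem 1:** Put $u_d=1-q_0$. Part (i) follows from Proposition 4 by scaling.

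For (ii), only necessity needs proof. If equality holds, then $\delta_0=0$, so the identities in (A1) and (A2) hold almost surely. These identities are local, and each $z(L)$ is a function of the noise in $L$ that commutes with translations. They therefore remain valid when the same functions are applied to the noise on $\mathbb R^d$.

We recover a Poisson process by a standard subdivision argument (compare Rényi, 1967). Subdivide the top cubes indefinitely. Each $z(Q)$ is the maximum of the independent, identically distributed indicators of its children. Hence $\Pr\{z(Q)=0\}=e^{-\lambda|Q|}$ for some finite $\lambda$. At each depth, place a point at the centre of every cube with $z(Q)=1$. Within a top cube, the number of points is nondecreasing in the depth and has bounded mean, so it is eventually constant. The configurations then converge almost surely. Their limit $\Pi$ is a Poisson process of intensity $\lambda$, by the Poisson limit theorem for independent indicators.

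Fix $s$. At every depth we have $X_s=\max_Qz(Q\cap W_s)$ and $z(Q\cap W_s)\le z(Q)$, with equality when $Q\subset W_s$. Almost surely $\Pi$ has no point on $\partial W_s$, so $X_s=\mathbf 1\{\Pi\cap W_s\ne\emptyset\}$. Thus $X$ is the indicator of a Boolean model with grain $-W$, for which $\sigma=-p\ln p\cdot\operatorname{Per}(W)/V$. The isoperimetric inequality gives
$$
\operatorname{Per}(W)/V\ge d(\kappa_d/V)^{1/d}\ge d,
$$
with equality throughout only when $W$ is a unit ball. This proves (ii).

For (iii), take finitely many levels in $[u_1,1)$. The volume $Y$ is nonincreasing in the level, and hence so is each $z(Q)$. Label a cube by the highest of these levels at which $z(Q)=1$, if there is one. At each depth the labels are independent and identically distributed, so the same limit gives an independently marked Poisson process. Its intensity at level $u$ is $-\ln u/\kappa_d$. The joint law of the excursion sets is therefore that of the ball process. $\Box$

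## 4 Tail properties

### 4.1 Spatial maxima

For the ball process, the maximum over $B_t$ exceeds the level $u$ with probability $1-u^{(1+2t/r)^d}$. Whenever this probability is at most $1-u_d$, the next result shows that no kernel field of the same range has a smaller one.

**Corollary 1.** *Let $U$ be a kernel field of range $r$ on $\mathbb R^d$, $d\ge2$, with uniform margins. For all $u\in(0,1)$ and $t>0$,*
$$
\Pr\Big\{\operatorname*{ess\,sup}_{s\in B_t}U(s)>u\Big\}\ \ge\ \min\Big\{1-u^{(1+2t/r)^d},\ 1-u_d\Big\}.
$$

**Proof:** Let $\Xi^t$ be the set of $s$ such that $\Xi_u\cap(s+B_t)$ has positive volume. Its indicator is a kernel field of range $r+2t$. Let $p(t)=\Pr(0\notin\Xi^t)$, and let $\sigma_t$ be the mean perimeter of $\Xi^t$ per unit volume.

The set $\Xi^t$ consists of the points at distance less than $t$ from the support of Lebesgue measure restricted to $\Xi_u$. The coarea formula for this distance function shows that $p$ is locally absolutely continuous on $(0,\infty)$, with $p'(t)=-\sigma_t$ almost everywhere. Also, $p(0+)\le u$.

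There is nothing to prove if $p(t)<u_d$. Otherwise Proposition 4, after scaling, gives $\sigma_x\ge I_{r+2x}\{p(x)\}$ for all $0<x\le t$. Hence, almost everywhere on this interval,
$$
\frac{\mathrm d}{\mathrm dx}\ln\{-\ln p(x)\}\ge\frac{2d}{r+2x}.
$$
Integration gives $p(t)\le u^{(1+2t/r)^d}$. $\Box$

### 4.2 Both tails

Theorem 1 bounds each tail separately. The two bounds cannot be attained together, and a combination of max- and min-convolutions has the smallest possible order of loss.

**Corollary 2.** *Let $d\ge2$ and $u,v\in[u_d,1)$. For a kernel field of range $r$ with uniform margins, put*
$$
\mathcal E=\{\sigma(u)-I_r(u)\}+\{\sigma(1-v)-I_r(v)\}.
$$
*There is $c_d>0$, depending only on $d$, such that the infimum over all such fields satisfies*
$$
c_d\,\frac{(1-u)(1-v)}{r}\ \le\ \inf\mathcal E\ \le\ 4d\,\frac{(1-u)(1-v)}{r}.
$$

**Proof:** Take $r=2$ and assume that $\mathcal E<\infty$. Apply Section 3 to $X=\mathbf 1\{U>u\}$ and $X'=\mathbf 1\{U\le1-v\}$, with $q=1-u$, $q'=1-v$ and local indicators $z,z'$. By Propositions 1 and 4, every $\Delta>K_1\mathcal E/K_2$ is admissible for both fields.

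By (A1), (A2) and translation invariance, every top cube $c$ satisfies
$$
q\lesssim\Pr\{z(c)=1\}+\Delta,\qquad q'\lesssim\Pr\{z'(c)=1\}+\Delta .
$$
Choose distinct top cubes $c,c'\subset W$. Since $X_0X'_0=0$, the event $z(c)=z'(c')=1$ forces one of the two exceptional events in (A2). By independence,
$$
\Pr\{z(c)=1\}\Pr\{z'(c')=1\}\le2\Delta .
$$
These bounds give $qq'\lesssim\Delta$, which proves the lower bound.

For the upper bound, let $U_1,U_2$ be independent copies of $U^*$, and put
$$
U(s)=\begin{cases}U_1(s),&U_1(s)>u,\\ u\{1-U_2(s)\},&U_1(s)\le u.\end{cases}
$$
This is a kernel field with uniform margins, and $\sigma(u)=I_2(u)$. The set $\{U\le q'\}$ is the intersection of the independent sets $\{U_1\le u\}$ and $\{U_2\ge1-q'/u\}$. By (1),
$$
\sigma(1-v)\le u\,I_2(1-q'/u)+(q'/u)\,I_2(u).
$$
The function $x\mapsto I_2(1-x)$ is concave and vanishes at zero, so the first term is at most $I_2(v)$. The second term equals $-dq'\ln u\le2dqq'$. $\Box$

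### 4.3 The bulk of the distribution

The restriction to high levels in Theorem 1 cannot be replaced by $u\ge1/2$ in every dimension. Take $d=5$ and $r=2$. Let $k$ be the first Dirichlet eigenfunction of the unit ball, extended by zero and normalized by $\int k^2=1$. Then $\int|\nabla k|^2=j^2$, where $j=4.4934\ldots$ is the first positive root of $\tan x=x$.

The convolution of $k$ with Gaussian white noise has correlation function $\varrho$ satisfying $1-\varrho(h)\sim j^2\|h\|^2/10$ as $h\to0$. For a Gaussian copula, $1/2-C_h(1/2,1/2)=\arccos\{\varrho(h)\}/(2\pi)$. Formula (1) gives
$$
\sigma(1/2)=\frac{8j}{3\pi\sqrt5}=1.705\ldots\ <\ 1.732\ldots=\frac52\ln2=I_2(1/2).
$$

## Conclusion

Among stationary fields generated from Poisson and Gaussian noise in a window of given diameter, in dimension at least two, the max-convolution with a ball kernel has the smallest excursion perimeter at every level above a threshold that depends only on the dimension. Equality at such a level determines the law of the excursion set. Within this class, the ball process also minimizes small exceedance probabilities of maxima over balls. Optimality at a high level and at a low level cannot be combined, and the unavoidable loss has the order of the product of the two tail probabilities.

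Two questions remain open here. The proof gives no useful numerical value of $u_d$, and we do not know whether (2) holds for all $u\ge1/2$ in the plane. The proof also relies on the underlying noise, so it does not cover every stationary field whose restrictions to sets more than $r$ apart are independent.

## Appendix

The following lemma says that if a small sum of independent variables is close to a count, then the count is nonzero essentially when one of the summands is large.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent and centred, with $\xi_i\ge-1/100$ and $\sum_i\mathrm E\xi_i^2\le1/100$. Let $N$ be a nonnegative integer-valued variable with $\mathrm EN\le1/100$, and put $\tau=\mathrm E(N-\mathrm EN-\sum_i\xi_i)^2$. Then, with absolute constants,*
$$
\sum_i\Pr(1/8<\xi_i<7/8)\lesssim\tau,\qquad \Pr\big(\mathbf 1\{N\ge1\}\ne\max_i\mathbf 1\{\xi_i>1/2\}\big)\lesssim\tau .
$$

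**Proof:** Both left sides are at most one, so we may assume that $\tau\le1/100$. Put $R=N-\mathrm EN-\sum_i\xi_i$ and $\phi_i=\mathrm Ee^{2\pi\mathrm i\xi_i}$. Since $N$ is an integer,
$$
\prod_i|\phi_i|=|\mathrm Ee^{2\pi\mathrm iR}|\ge1-2\pi^2\tau .
$$
Taking logarithms gives $\sum_i(1-|\phi_i|^2)\lesssim\tau$.

Let $A_i=\{\xi_i<7/8\}$, so that $\Pr(A_i)\ge0.98$. If $\xi_i'$ is an independent copy of $\xi_i$, then $1-|\phi_i|^2=\mathrm E[1-\cos\{2\pi(\xi_i-\xi_i')\}]$. When both copies are below $7/8$, they differ by less than $0.9$, and on this range $1-\cos(2\pi x)\gtrsim x^2$. Hence
$$
\sum_i\operatorname{Var}(\xi_i\mid A_i)\lesssim\tau .
$$
Since $\xi_i$ is centred, $|\mathrm E(\xi_i\mid A_i)|\le2\,\mathrm E\xi_i^2$. The moduli of these conditional means therefore sum to at most $1/50$. The first claim now follows from Chebyshev's inequality.

For the second claim, condition on the set $I$ of indices for which $A_i$ occurs. Chebyshev's inequality gives $\Pr(|\sum_{i\in I}\xi_i|>1/4)\lesssim\tau$. Thus, outside an event of probability $O(\tau)$, we have $|\sum_{i\in I}\xi_i|\le1/4$ and $|R|\le1/4$, and no $\xi_i$ lies in $(1/8,7/8)$. In that case, if no $\xi_i$ exceeds $1/2$, then $N\le1/100+1/2<1$. If some $\xi_i$ exceeds $1/2$, then $N\ge7/8-1/2>0$. $\Box$

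## References

Campbell, R., Di Bernardino, E. and Opitz, T. (2026). Analysis of spatial extreme events via excursion set geometry. arXiv:2611.39846.

Ehm, W., Gneiting, T. and Richards, D. (2004). Convolution roots of radial positive definite functions with compact support. *Transactions of the American Mathematical Society*, 356, 4655–4685.

Friedgut, E., Kalai, G. and Naor, A. (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 29, 427–437.

Galerne, B. (2011). Computation of the perimeter of measurable sets via their covariogram. Applications to random sets. *Image Analysis and Stereology*, 30, 39–51.

Gandolfi, A., Keane, M. and de Valk, V. (1989). Extremal two-correlations of two-valued stationary one-dependent processes. *Probability Theory and Related Fields*, 80, 475–480.

Higdon, D. (2002). Space and space-time modeling using process convolutions. In *Quantitative Methods for Current Environmental Issues*, 37–56. Springer.

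Itô, K. (1956). Spectral type of the shift transformation of differential processes with stationary increments. *Transactions of the American Mathematical Society*, 81, 253–263.

Katz, M. (1971). Rearrangements of (0–1) matrices. *Israel Journal of Mathematics*, 9, 53–72.

Krupskii, P. and Huser, R. (2022). Modeling spatial tail dependence with Cauchy convolution processes. *Electronic Journal of Statistics*, 16, 6135–6174.

Krupskii, P. and Huser, R. (2023). Max-convolution processes with random shape indicator kernels. arXiv:2310.10588.

Morgan, F. and Johnson, D. L. (2000). Some sharp isoperimetric theorems for Riemannian manifolds. *Indiana University Mathematics Journal*, 49, 1017–1041.

Rényi, A. (1967). Remarks on the Poisson process. *Studia Scientiarum Mathematicarum Hungarica*, 2, 119–123.

Schlather, M. (2002). Models for stationary max-stable random fields. *Extremes*, 5, 33–44.

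Simonovits, M. (1968). A method for solving extremal problems in graph theory, stability problems. In *Theory of Graphs*, 279–319. Academic Press.

Tsirelson, B. (2004). Nonclassical stochastic flows and continuous products. *Probability Surveys*, 1, 173–298.
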